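# A short proof of the lifting bounds for the submodular knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a knapsack set defined by a nondecreasing submodular function, Atamtürk and Narayanan proved sequence-independent lower and upper bounds on the coefficients of facet-defining lifted cover inequalities. We give a shorter proof of their theorem. The lower bound is obtained by deleting one item from a point on the facet and inserting cover items until the knapsack overflows. No lifting problem or lifting sequence is needed.

Fixing the order of insertion also improves the result. The thresholds in the original lower bound are $\mathcal{NP}$-hard to compute. We show that they can be replaced by thresholds that are never larger and are found by sorting.

*Keywords:* Submodular functions; Knapsack polytope; Cover inequalities; Lifting

## 1. Introduction

Let $N$ be a finite set and $f:2^N\to\mathbb R$. We identify subsets of $N$ with their characteristic vectors, write $i$ for $\{i\}$, and put $v(T):=\sum_{j\in T}v_j$ for a vector $v$. The function $f$ is *submodular* if its differences

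$$\rho_i(T):=f(T\cup i)-f(T),\qquad T\subseteq N\setminus i,$$

satisfy $\rho_i(T)\ge\rho_i(U)$ whenever $T\subseteq U\subseteq N\setminus i$. Such a function and a capacity $b$ define the *submodular knapsack set*

$$X:=\left\{x\in\{0,1\}^N: f(x)\le b\right\}.$$

A set $S\subseteq N$ is *feasible* if $f(S)\le b$, and is a *cover* otherwise. Our subject is the facets of $\operatorname{conv}(X)$ given by *lifted cover inequalities*

$$x(S)+\sum_{i\in N\setminus S}\alpha_i x_i\le |S|-1, \tag{1}$$

where $S$ is a cover and the $\alpha_i$ are real numbers.

*Motivation.* A chance constraint on independent normal weights leads to a set $X$ with $f(T)=a(T)+\sqrt{c(T)}$, and inequalities (1) are effective cuts for it [1]. Finding a coefficient $\alpha_i$ exactly requires optimizing over another submodular knapsack set, and the answer may depend on the order of lifting. The main structural theorem of Atamtürk and Narayanan [1, Proposition 7] gives, for nondecreasing $f$, bounds on $\alpha_i$ that hold for every facet of the form (1). We prove it in full, directly from the definitions.

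*Relevant literature.* For linear $f$ the bounds go back to Balas [2] and Balas and Zemel [3]. Atamtürk and Bhardwaj [4] give analogous bounds for supermodular covering sets. In the conic quadratic case, Atamtürk et al. [5] extend covers under generalized upper bounds, and Joung and Park [6] lift covers approximately by robust optimization. Ajayi et al. [7] treat extended covers for approximately submodular functions.

The closest work, and the only earlier proof of the theorem known to us, is [1] itself. We keep its idea of exchanging item $i$ for cover items, as well as its brief argument for the upper bound. The simplification is in the lower bound, which is the substantial part. Our improved thresholds use the greedy vector of Edmonds [8]. Such vectors appear in [1] in a linear program for approximate lifting, but we have not seen them used to bound the coefficients of all facets (1).

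*Outline.* Section 2.1 contains the entire proof of the theorem. Section 2.2 derives the stronger lower bound. Section 3, on which neither depends, treats the cost of computing the thresholds.

## 2. Polyhedral analysis

We work under the standing assumptions of [1]:

- ($\mathcal A$.1) the submodular function $f$ is nondecreasing;
- ($\mathcal A$.2) $f(\emptyset)=0$;
- ($\mathcal A$.3) $0<\rho_i(\emptyset)\le b$ for every $i\in N$.

Thus subsets of feasible sets are feasible, covers are nonempty, and $f(T\cup U)\le f(T)+f(U)$. Since $X$ contains $\mathbf 0$ and the unit vectors, $\operatorname{conv}(X)$ has full dimension, so each facet lies in exactly one hyperplane.

### 2.1. Bounds on the lifting coefficients

For a cover $S$ and $h=0,\dots,|S|$, let

$$\mu_h:=\max\{f(T):T\subseteq S,\ |T|=h\},\qquad \nu_h:=\min\{f(T):T\subseteq S,\ |T|=h\}.$$

By ($\mathcal A$.1), $\mu_h$ is nondecreasing in $h$.

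**Proposition 1** (Atamtürk and Narayanan [1, Proposition 7]). *Assume ($\mathcal A$.1)–($\mathcal A$.3). Let $S$ be a cover, let (1) define a facet of $\operatorname{conv}(X)$, and let $i\in N\setminus S$.*

1. *If $0\le h\le |S|$ and $\rho_i(N\setminus i)\ge\mu_h$, then $\alpha_i\ge h$.*
2. *If $0\le h\le |S|-1$ and $\rho_i(\emptyset)\le b-\nu_{|S|-1-h}$, then $\alpha_i\le h$.*

**Proof.** 1. The facet does not lie in the hyperplane $x_i=0$, so (1) is tight at some feasible set $A\cup i$ with $i\notin A$. The slack of (1) at $A$ is then $\alpha_i$.

Insert the items of $S\setminus A$ into $A$ one at a time, and stop as soon as the set becomes infeasible. This must happen because $S$ is a cover. Let $H$ be the set of inserted items. Since $f(A\cup i)\le b<f(A\cup H)$, submodularity gives

$$\mu_h\le\rho_i(N\setminus i)\le f(A\cup i)-f(A)<f(A\cup H)-f(A)\le f(H)\le\mu_{|H|}. \tag{2}$$

Hence $|H|>h$, so the set was still feasible after $h$ insertions. Each insertion uses one unit of slack, and therefore $\alpha_i\ge h$.

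2. Let $T\subseteq S$ attain $\nu_{|S|-1-h}$. Then $f(T\cup i)\le f(T)+\rho_i(\emptyset)\le b$, and (1) at $T\cup i$ reads $\alpha_i\le h$. □

**Remark 1.** The proof of statement 1 in [1] has three stages:

- It reduces to the case in which $x_i$ is lifted last, and bounds $\alpha_i$ by the difference between the optimal values of two lifting problems.
- It proves by contradiction, through two submodular estimates, that every solution of the last lifting problem omits at least $h$ cover items.
- It shows by a further estimate that $h$ omitted items can replace $i$.

Above, the standard device of choosing a tight point replaces the first stage. Stopping at the first overflow removes the second, since (2) shows both that $h$ items are available and that they fit. As no lifting sequence is involved, facets with fractional coefficients from simultaneous lifting need no extra argument.

### 2.2. A stronger lower bound

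The order of insertion in the proof was arbitrary, so we may fix it in advance.

**Definition 1.** Number the items of a cover $S$ as $1,\dots,|S|$ in any order, and let

$$y_j:=\rho_j(\{1,\dots,j-1\}),\qquad j\in S.$$

For $h=0,\dots,|S|$, let $m_h$ be the sum of the $h$ largest components of $y$.

**Proposition 2.** *Assume ($\mathcal A$.1)–($\mathcal A$.3), and let $S$ be a cover numbered in any order. Then $m_h\le\mu_h$ for all $h$. Moreover, if (1) defines a facet of $\operatorname{conv}(X)$, $i\in N\setminus S$, and $\rho_i(N\setminus i)\ge m_h$, then $\alpha_i\ge h$.*

**Proof.** For $T\subseteq S$, telescoping and submodularity give Edmonds' inequality

$$f(T)=\sum_{j\in T}\rho_j(T\cap\{1,\dots,j-1\})\ge y(T).$$

Maximizing over $|T|=h$ yields $\mu_h\ge m_h$.

Now choose $A$ and $H$ as in the proof of Proposition 1, inserting the items of $S\setminus A$ in increasing order. When $j$ is inserted, the current set already contains $1,\dots,j-1$, so $f$ grows by at most $y_j$. In place of (2) we obtain

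$$m_h\le\rho_i(N\setminus i)\le f(A\cup i)-f(A)<f(A\cup H)-f(A)\le y(H)\le m_{|H|}.$$

Since $y\ge\mathbf 0$, the numbers $m_h$ are nondecreasing. Thus $|H|>h$, and $\alpha_i\ge h$ as before. □

For linear $f$ we have $m_h=\mu_h$, and both lower bounds are that of Balas. In general the improvement can be strict, and even arbitrarily large.

**Example 1.** In [1, Example 2], the restriction of $f$ to the cover $S=\{1,2,3,4\}$ is

$$2x_1+x_2+1.5x_3+0.5x_4+\sqrt{x_2+0.5x_3+x_4}.$$

Taking the items in the order $(4,2,3,1)$ gives, to two decimals, the increments $1.50,\ 1.41,\ 1.67,\ 2.00$ and the following thresholds.

| $h$ | $\mu_h$ | $m_h$ |
|---|---|---|
| 1 | 2.21 | 2.00 |
| 2 | 4.21 | 3.67 |
| 3 | 5.72 | 5.17 |

**Example 2.** For an integer $k\ge1$, let $S=\{1,\dots,2k+1\}$, $N=S\cup i$ with $i\notin S$, $b=4k$, and

$$f(x)=x(S)+\min\{2k,\ x_1+\dots+x_{2k}+2k\,x_{2k+1}\}+2k\,x_i.$$

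Then $f(S)=4k+1$, every proper subset of $S$ is feasible, and $\rho_i$ is identically $2k$. Because $\mu_1=2k+1$, statement 1 of Proposition 1 gives only $\alpha_i\ge0$. The natural order has $y=(2,\dots,2,1)$ and $m_k=2k$, so Proposition 2 gives $\alpha_i\ge k$. This is exact: $\nu_k=2k$, so statement 2 gives $\alpha_i\le k$.

## 3. Algorithms

We count arithmetic operations and comparisons at unit cost.

### 3.1. Computing the new thresholds

**Proposition 3.** *All $m_h$, $h=1,\dots,|S|$, can be computed with $|S|$ evaluations of $f$ and $O(|S|\log|S|)$ further operations.*

**Proof.** Evaluate $f$ on the sets $\{1,\dots,j\}$, take consecutive differences, sort them, and form partial sums. □

In [1], the thresholds $\mu_h$ are estimated from above by numbers $\bar\mu_h$, computed in $O(|S|^3)$ time for functions of the form (3) below. Since $m_h\le\mu_h\le\bar\mu_h$, Proposition 2 is at least as strong as the bound from either choice. It also requires no special form of $f$.

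### 3.2. Computing the original thresholds

For completeness we prove the two complexity results that accompany the bounds in [1, Propositions 8 and 9]. They concern functions

$$f(T)=a(T)+g(c(T)), \tag{3}$$

where $a,c\ge\mathbf 0$ and $g$ is increasing and concave on $\mathbb R_+$. The first proof is the parametric method of [1], which draws on Hassin and Tamir [9]. The second merges the cardinality shift of [1] with the hardness idea of Ahmed and Atamtürk [10] into one direct reduction.

**Proposition 4.** *For $f$ of the form (3), all $\nu_h$ can be computed with $O(|S|^3)$ operations and evaluations of $g$.*

**Proof.** The crossings of the distinct lines $\lambda\mapsto a_j+\lambda c_j$, $j\in S$, cut $\mathbb R$ into $O(|S|^2)$ open intervals. On each interval the increasing order of the values $a_j+\lambda c_j$ is constant, with ties broken by index. We claim that $\nu_h$ is attained by the first $h$ items of one of these orders.

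The concave function $u+g(v)$ attains its minimum over

$$Y_h=\operatorname{conv}\{(a(T),c(T)):T\subseteq S,\ |T|=h\}$$

at a vertex $p$, and this minimum is $\nu_h$. No point of $Y_h$ has the same $v$ as $p$ and a smaller $u$. So $p$ is a breakpoint or endpoint of the graph of the convex piecewise linear function $v\mapsto\min\{u:(u,v)\in Y_h\}$. It is therefore the unique minimizer of $u+\lambda v$ over $Y_h$ for an open interval of values $\lambda$. Choose such a $\lambda$ that is not a crossing. The first $h$ items in its order minimize $a(T)+\lambda c(T)$, so they map to $p$. This proves the claim.

Sort the crossings and visit the intervals from left to right, updating the order by insertion sort. Each pair of items is swapped at most once. Apart from these swaps, each interval costs $O(|S|)$, including the evaluation of $f$ on all initial segments. □

**Proposition 5.** *Computing $\mu_h$ is $\mathcal{NP}$-hard, even for $f$ of the form (3) with $g(v)=\sqrt v$.*

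**Proof.** Given positive integers $w_1,\dots,w_{2h}$ with sum $2t$, it is $\mathcal{NP}$-complete to decide whether some $h$ of them sum to $t$ [11, problem SP12]. Let $N=S=\{1,\dots,2h\}$, $a_j=2t-w_j$, $c_j=4tw_j$, and $b=\lceil f(S)\rceil-1$. Since $a_j\ge1$, the set $S$ is a cover whose proper subsets are feasible. For $|T|=h$,

$$f(T)=(2h+1)t-\left(\sqrt{w(T)}-\sqrt t\right)^2.$$

Thus $\mu_h\ge(2h+1)t$ if and only if the required subset exists. □

By Propositions 2 and 3, this hardness does not prevent computing lower bounds on the $\alpha_i$ that are at least as strong as those given by the $\mu_h$.
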